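# Regret Testing Beyond Two Agents: Convergence to Nash Equilibrium in Every Finite Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In regret testing, an agent observes only its own actions and rewards. It keeps its mixed strategy while its measured regret stays below a tolerance, and otherwise draws a new one at random. Foster and Young (2006) proved that this rule leads to approximate Nash equilibrium in every two-agent game. For more agents, known guarantees change the rule or restrict the game. In this paper, we prove that the unmodified rule works in every finite game with any number of agents. The parameter bounds are explicit and do not depend on the payoffs. The tolerances are arbitrary, and may be linear rather than quadratic in the target accuracy. The learners resemble *implicit poisoning* attackers, each of which can influence another only through that learner's effective environment. Our analysis also shows that play is near equilibrium on most days when an adaptive attacker slightly perturbs the policy of an additional peer.

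## 1 Introduction

Research on learning in games asks how little agents can know and still reach an equilibrium [3, 4, 5, 7]. Regret testing, introduced by Foster and Young [4], requires very little. An agent plays a fixed mixed strategy for a long period, called a *day*, and occasionally experiments with a random action. If some action did noticeably better than its strategy, the agent draws a new strategy from a finite grid. It need not know that other agents exist.

Foster and Young proved that two such agents eventually play an approximate Nash equilibrium with high probability, whatever the game. Germano and Lugosi [5] treated more agents by changing the rule so that satisfied agents also redraw from time to time. Their basic guarantee is for generic games, and its parameters depend on the game. To our knowledge, it has remained open whether the original rule works in all games with three or more agents.

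In this paper, we show that it does. We also adapt the attack model of Mohammadi et al. [8], who study *implicit poisoning attacks*. A learner experiences its peers only through the *effective environment* that their policies induce. An attacker can therefore change what the learner regards as optimal by mixing a peer's default policy with another policy.

Two steps of our proof can be described in these terms. First, a satisfied regret tester can be dislodged by an implicit attack from peers that are free to move. We construct a short sequence of such attacks that ends with all participants satisfied. Second, a fluctuation that preserves the distribution of a learner's actions preserves every effective environment. We find a fluctuation of this kind that makes the learner fail its own test. This lets us control several tests at once, although they are computed from the same rounds.

Our contributions are as follows:

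- We prove that unmodified regret testing reaches approximate equilibrium in every finite $n$-agent game (Theorem 1). The parameters do not depend on the payoffs, and no tolerance value is excluded.
- We show that tolerances of $\epsilon/2$ suffice for $\epsilon$-equilibrium. The two-agent analysis in [4] requires tolerances of order $\epsilon^2$.
- We give a lower and an upper bound on the cost of an implicit attack that keeps regret testers away from equilibrium (Theorem 2 and Proposition 1).

### 1.1 Related Work

**Uncoupled Learning.** Hart and Mas-Colell [6, 7] established limits and possibilities for dynamics that ignore the payoffs of other agents. Hypothesis testing [3] handles many agents, but it observes their actions. Other payoff-based rules, including the refinements in [5] and those of Babichenko [1], were designed to reach equilibrium with many agents. Our question concerns the rule of [4] itself.

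**Satisficing Paths.** Yongacoglu, Arslan and Yüksel [10] study sequences of strategy profiles in which satisfied agents stand still. They connect every profile to an approximate equilibrium in two-agent and in symmetric stochastic games, and give a learning algorithm for the symmetric case. Yongacoglu et al. [11] obtain such paths in all normal-form games at tolerance zero, by enlarging the set of unsatisfied agents. Our Lemma 4 is in this spirit, with a different proof. The existence of a path does not by itself give convergence of regret testing, as Section 3.3 explains.

**Other Related Work.** Our attack model is a one-state, many-learner, adaptive version of the model in [8]. We use the terminology of that paper but none of its theorems. Comparing the probability of reaching a state with the probability of leaving it is the standard method of stochastic stability [2, 9]. Our change-of-measure and concentration inequalities are also standard.

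## 2 Regret Testing and Implicit Attacks

In this section, we define the learning rule, the attack model and the problem.

### 2.1 Multi-Agent Environment

**Environment model.** There are $n\ge2$ learners, and learner $i$ has an action set $A_i$ with $2\le|A_i|\le m$. An additional peer has a finite action set and a default mixed action $\pi^0$. In each round, all agents act simultaneously. A reward vector in $[0,1]^n$ is then drawn from a distribution that depends only on the joint action.

We write $u_i$ for the expected reward of learner $i$ when the peer plays $\pi^0$, extended to independent mixed strategies. An ordinary finite game is the case in which the peer has one action and rewards are deterministic. The regret of learner $i$ at a mixed profile $x$ is
$$\mathrm{reg}_i(x)=\max_{a\in A_i}u_i(a,x_{-i})-u_i(x).$$
The profile is an *$\epsilon$-equilibrium* if all regrets are at most $\epsilon$.

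**Learning rule.** Learner $i$ has a tolerance $\tau_i>0$, an experimentation rate $\lambda_i\in(0,1/2]$ and an integer $h_i$. Following [4], a *hat* is a mixed strategy whose probabilities are multiples of $1/h_i$. Let $Z_i$ be the set of hats. A *state* is an element of $Z=\prod_iZ_i$, and $x^d$ is the state on day $d=0,1,\dots$

> **Algorithm 1: Regret Testing [4], one day of learner $i$ with hat $x_i$**
>
> 1. Play $s$ rounds. In each, independently, *experiment* with probability $\lambda_i$ by taking a uniformly random action. Otherwise the round is *regular*, and the action is drawn from $x_i$.
> 2. Let $\hat v_i(a)$ be the average reward over experiments with action $a$, and $\bar v_i$ the average over regular rounds. Set $\hat r_i=\max_a\hat v_i(a)-\bar v_i$.
> 3. If $\hat r_i\le\tau_i$, keep the hat. Otherwise *reject* it and draw a new hat, giving every hat probability at least $\gamma$.

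Here $0<\gamma\le\min_i1/|Z_i|$, and the redraws of different learners are independent given the past. If one of the averages is over an empty set, any convention may be used. The redraws are *stationary* if their distribution is a fixed function of the learner's current hat and its observations on that day.

**Effective environment.** At a profile $x$, the *behavior* of learner $i$ is $\tilde x_i=(1-\lambda_i)x_i+\lambda_i\,\mathrm{Unif}(A_i)$. Its effective rewards and effective regret are
$$v_i(a\mid x)=u_i(a,\tilde x_{-i}),\qquad r_i(x)=\max_av_i(a\mid x)-\sum_ax_i(a)\,v_i(a\mid x).$$
Since rewards lie in $[0,1]$,
$$\mathrm{reg}_i(\tilde x)\le r_i(x)+\lambda_i.\tag{1}$$

**Attack model.** In an *implicit attack of cost $\rho$*, an attacker chooses the peer's mixed action $\pi$ before each round, subject to $\|\pi-\pi^0\|_1\le\rho$. The choice may depend on the entire past, including the current hats.

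**Remark 1.** Random rewards allow a round to be an episode of a Markov game. In that case, $A_i$ is any finite class of policies and the reward is the normalized return.

### 2.2 Problem Statement

Call day $d$ *successful* if
$$\mathrm{reg}_i(\tilde x^d)\le\tau_i+2\lambda_i\quad\text{for all }i.\tag{P}$$
When $\tau_i\le\epsilon/2$ and $\lambda_i\le\epsilon/4$, the behavior on a successful day is an $\epsilon$-equilibrium. We ask whether there are lower bounds on $h_i$ and $s$, independent of the payoffs, under which every late day is successful with high probability.

## 3 Characterization Results

We first answer this question, then consider attacks, and finally describe the argument. The proofs are in the appendix.

Fix $\delta\in(0,1)$ and define
$$\omega=\min_i\min\{\tau_i,\lambda_i\},\qquad K=\frac{400nm}{\omega^2},\qquad M=\frac{n(n+3)}2,\qquad\Lambda=\Big(\frac{2n}{\gamma^n}\Big)^{M+2}.$$
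Our condition on the parameters is
$$h_i\ge K^{M+2}\ \text{ for all }i,\qquad s\ge K^{2M+3}\ln\frac{4m\Lambda}{\delta}.\tag{C}$$
Let $D_0=\Lambda^3e^{2s}/\delta^2$.

### 3.1 Convergence in Every Game

**Theorem 1.** *Assume (C), stationary redraws and no attack. For every game and every initial state, each day $d\ge D_0$ is successful with probability at least $1-\delta$.*

Taking $\tau_i\le\epsilon/2$, $\lambda_i\le\epsilon/4$ and $\delta=\epsilon$ gives the conclusion of Foster and Young's main theorem for any number of agents. For fixed $n$ and $m$ and uniform redraws, the required $h_i$ and $s$ are polynomial in $1/\omega$.

Our bounds on $h_i$ and $s$ are larger than those of [4] when $n=2$, and our bound on $h_i$ depends on the experimentation rates. The waiting time $D_0$ is very large. We make no claim of efficiency.

### 3.2 Bounds on the Cost of an Attack

**Lower Bound.** A test near its threshold can be sensitive to very small perturbations. An adaptive attacker could use this to provoke harmful redraws and suppress helpful ones. The next result shows that a cheap attack cannot keep play away from equilibrium.

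**Theorem 2.** *Assume (C) and $\rho\le K^{-(M+1)}$. The redraw distributions may depend on the entire past. For every game, initial state and implicit attack of cost $\rho$, and every $D\ge D_0$, the expected fraction of unsuccessful days among the first $D$ is at most $\delta$.*

**Upper Bound.** Some restriction on $\rho$ is necessary, since an attack whose cost is proportional to a tolerance can cause constant regret.

**Proposition 1.** *There is a game with two learners and two actions per agent that has the following property. Let $\tau_1\le1/4$, let the redraws be uniform, and let $s$ be sufficiently large. Then an implicit attack of cost $4\tau_1$ ensures that $\mathrm{reg}_2(\tilde x^d)\ge1/8$ with probability at least $1/5$ on every day $d\ge1$.*

### 3.3 Overview of the Analysis

A natural approach is to find a path to equilibrium along which only unsatisfied learners move. This approach meets three obstacles:

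1. Rounding the path to hats can put a learner on the wrong side of its tolerance.
2. The endpoint may have regrets at the tolerances, so play need not stay there.
3. Several learners may have to reject on the same day, and their tests are dependent.

The dependence can be extreme.

**Proposition 2.** *For every common tolerance $\tau\le1/2$ and common experimentation rate, there is a three-learner game and a state with the following property. Each learner rejects with probability tending to $1/2$ as $s\to\infty$, but the three never reject together on a day when their statistics are defined.*

We handle the first two obstacles by using sampling errors. Take rapidly increasing margins $g_0\ll g_1\ll\cdots$. At step $t$, we allow a learner to move if its regret is at least $\tau_i-5g_t$. Such a move may need an unlikely error. However, a path that stops at step $T$ ends with regrets at most $\tau_i-2g_T$. Leaving that endpoint needs an error less likely than all the earlier ones together.

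For the third obstacle, suppose that a hat gives its best action non-negligible probability. The learner may, by chance, play that action slightly more often in experiments and slightly less often in regular rounds. Its measured regret then rises, while every effective environment stays the same. Such learners can therefore reject together. The remaining learners are moved to well-mixed hats one at a time.

## 4 Conclusion

We showed that Foster and Young's rule leads to approximate Nash equilibrium in every finite game, with parameters chosen without knowledge of the payoffs. A time-averaged guarantee survives adaptive implicit attacks of small cost. Two quantitative questions remain. We do not know whether the hat size must grow with the number of learners as quickly as in (C). There is also a large gap between our two bounds on the attack cost.

## A Appendix Overview

- Appendix B fixes constants and gives basic estimates.
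- Appendix C proves the joint rejection bound and constructs the paths.
- Appendix D proves Theorems 1 and 2.
- Appendix E proves Propositions 1 and 2.

## B Additional Background Details

In Appendices B–D, we assume (C) and $\rho\le K^{-(M+1)}$. Bounds on the probability of an event during one day hold conditionally on any history up to the start of that day. Define
$$g_t=K^{t-M-1}\quad(0\le t\le M),\qquad\beta=\frac{\omega s}{4m},\qquad\kappa=\frac{\omega}{16m}.$$
The assumptions give
$$\rho\le g_0,\qquad\frac{nm}{h_i}\le g_0,\qquad g_M\le\frac{\omega^2}{800m},\qquad\beta g_0^2\ge2\ln\frac{4m\Lambda}\delta.\tag{2}$$
In particular, $3nm\,e^{-\beta g_0^2}\le1/2$.

Let $\kappa_i=\lceil h_i\kappa\rceil/h_i\in[\kappa,2\kappa]$. Let $X_i$ be the set of mixed strategies that give every action probability at least $\kappa_i$. We call these strategies *well mixed*. The set $X_i$ is compact and convex. It contains at least two hats, for example those that put $\kappa_i$ on all actions but one.

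**Lemma 1.**

*(a) Each $X_i$ has a rounding map into $X_i\cap Z_i$ that fixes hats. Applying these maps to any set of coordinates of a profile changes each $r_j$ by at most $g_0$.*

*(b) There is a continuous map $b_i$ from profiles to $X_i$ such that $x_i=b_i(x)$ implies $r_i(x)\le\omega/4$.*

*Proof.* (a) Round each probability up or down to a multiple of $1/h_i$, keeping the sum equal to one. The result lies in $X_i$ because $\kappa_i$ is such a multiple. Each strategy moves by at most $\ell=m/\min_ih_i$ in $\ell_1$ norm. Each effective reward therefore changes by at most $(n-1)\ell/2$. Each effective regret changes by at most $(n-1)\ell+\ell/2\le g_0$.

(b) Let $p(a)$ be proportional to $\exp(v_i(a\mid x)/\theta)$, where $\theta=\omega/(8\ln m)$. The regret of $p$ against $v_i(\cdot\mid x)$ is at most $\theta\ln m=\omega/8$. Set
$$b_i(x)=(1-\omega/8)\,p+(\omega/8)\,\mathrm{Unif}(A_i).$$
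Its regret is at most $\omega/4$, and its probabilities are at least $\omega/(8m)\ge\kappa_i$. ∎

A *sampling law* of learner $i$ is a distribution $\nu_i$ on $\{\mathrm{regular},\mathrm{experiment}\}\times A_i$. At state $x$, Algorithm 1 uses
$$\nu_i(\mathrm{regular},a)=(1-\lambda_i)x_i(a),\qquad\nu_i(\mathrm{experiment},a)=\lambda_i/|A_i|.\tag{3}$$
The *categories* of learner $i$ are the event "regular" and the $|A_i|$ events $(\mathrm{experiment},a)$. A tuple $\nu$ of sampling laws is *compatible with $x$* if every $\nu_i$ has action marginal $\tilde x_i$ and gives each category probability at least $\omega/m$. For such a tuple, put
$$r_i(\nu)=\max_av_i(a\mid x)-\sum_a\nu_i(a\mid\mathrm{regular})\,v_i(a\mid x).$$
The laws in (3) are compatible with $x$ and have $r_i(\nu)=r_i(x)$.

**Lemma 2.** *Suppose that during a day the learners sample independently from laws $\nu$ compatible with $x$. For $g\in[g_0,1]$ and each $i$, with probability at least $1-3m\,e^{-\beta g^2}$, the statistic $\hat r_i$ is defined and $|\hat r_i-r_i(\nu)|\le2g$.*

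*Proof.* Fix a category of probability $p\ge\omega/m$. Let $J_k$ indicate that round $k$ falls in it. On that event, let $Y_k$ be the reward of learner $i$ minus its conditional mean given the past and the category. Otherwise let $Y_k=0$.

By Hoeffding's lemma, for either sign,
$$\mathbb E\big[e^{2gJ_k(\pm Y_k-g/2)}\mid\text{past}\big]\le1-p+p\,e^{-g^2/2}\le e^{-pg^2/4}.$$
Iterating and applying Markov's inequality gives
$$\Pr\Big[\sum_{k=1}^sJ_k(\pm Y_k-g/2)\ge0\Big]\le e^{-\beta g^2}.$$
This event includes the case that the category is empty. There are at most $2(m+1)\le3m$ such events. Outside them, every category is nonempty and its average noise has absolute value below $g/2$.

The attack changes each conditional mean by at most $\rho/2\le g/2$. Each average in Algorithm 1 is therefore within $g$ of the corresponding term in $r_i(\nu)$. ∎

## C Joint Rejections and Paths

We first show that well-mixed learners near their tolerances can reject together.

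**Lemma 3.** *Let $x$ be a state and $g\in[g_0,g_M]$. Let $B$ be a set of learners such that $x_i\in X_i$ and $r_i(x)\ge\tau_i-5g$ for all $i\in B$. On a day at state $x$, all learners in $B$ reject with probability at least $\frac14e^{-\beta K^2g^2/8}$.*

*Proof.* Let $\nu$ be given by (3), and set $\eta=16g/\omega$. By (2), $\eta\le\kappa/2$ and $5g\le\omega/2$.

For $i\in B$, choose $a_i^*$ maximizing $v_i(\cdot\mid x)$. Obtain $\nu_i'$ from $\nu_i$ by moving mass $\eta$ from $(\mathrm{regular},a_i^*)$ to $(\mathrm{experiment},a_i^*)$. This is possible because $\nu_i(\mathrm{regular},a_i^*)\ge\kappa/2$. For $i\notin B$, let $\nu'_i=\nu_i$.

All action marginals are unchanged, and regular rounds retain probability at least $1/4\ge\omega/m$. Hence $\nu'$ is compatible with $x$.

The action $a_i^*$ contributes nothing to the regret, and $r_i(x)\ge\omega/2$. For $i\in B$, it follows that
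$$r_i(\nu')=\frac{1-\lambda_i}{1-\lambda_i-\eta}\,r_i(x)\ge(1+\eta)\,r_i(x)\ge\tau_i-5g+\frac{\eta\omega}2=\tau_i+3g.$$
Let $P$ and $P'$ be the laws of the day under $\nu$ and $\nu'$, with the same attack strategy. Let $E$ be the event that all learners in $B$ reject. Lemma 2 gives $P'(E)\ge1-3nm\,e^{-\beta g^2}\ge1/2$.

For $i\in B$, the chi-square divergence satisfies
$$\chi^2(\nu'_i\|\nu_i)\le\eta^2\Big(\frac2\kappa+\frac m\omega\Big)=\frac{8448\,m\,g^2}{\omega^3}.$$
The attacker's kernels and the reward distributions cancel in the likelihood ratio. The learners' draws are independent across learners and rounds. Therefore
$$\mathbb E_P\Big[\Big(\frac{dP'}{dP}\Big)^2\Big]=\prod_{i\in B}\big(1+\chi^2(\nu'_i\|\nu_i)\big)^s\le\exp\Big(\frac{33792\,nm^2}{\omega^4}\,\beta g^2\Big)\le e^{\beta K^2g^2/8},$$
where the last step uses $n\ge2$. By Cauchy–Schwarz, $P'(E)^2\le P(E)\,\mathbb E_P[(dP'/dP)^2]$, which proves the claim. ∎

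The next lemma constructs the sequence of implicit attacks. The function $\alpha_i^t$ measures how dissatisfied learner $i$ is by the standard used at step $t$. A learner that has been dissatisfied mixes a response $b_i$ with an anchor policy. The anchor is its own strategy at the *next* step, so we solve for the whole sequence at once.

**Lemma 4.** *Let $W$ be a set of $k\ge1$ learners, $X=\prod_{i\in W}X_i$ and $y\in X$. Let $b_i:X\to X_i$ and $\alpha_i^t:X\to[0,1]$ be continuous, for $i\in W$ and $0\le t\le k$. Suppose that $\alpha_i^t(x)<1$ whenever $x_i=b_i(x)$. Then there are $T\le k$ and $y^0=y,y^1,\dots,y^T\in X$ such that:*

*(a) if $t<T$ and $\alpha_i^t(y^t)=0$, then $y_i^{t+1}=y_i^t$;*

*(b) $\alpha_i^T(y^T)<1$ for every $i\in W$.*

*Proof.* Write $[c]_0^1=\min\{1,\max\{0,c\}\}$. For $(y^1,\dots,y^k)\in X^k$, set $y^0=y^{k+1}=y$ and $c_i^t=\alpha_i^t(y^t)$. For $1\le t\le k$, define
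$$e_i^t=\max_{l<t}c_i^l,\qquad w_i^t=\big[k\,e_i^t-(t-1)\big]_0^1.$$
Consider the equations
$$y_i^t=(1-w_i^t)\,y_i^{t-1}+w_i^t\Big((1-c_i^t)\,y_i^{t+1}+c_i^t\,b_i(y^t)\Big),\qquad i\in W,\ 1\le t\le k.\tag{4}$$
Their right-hand sides define a continuous map from the compact convex set $X^k$ to itself. By Brouwer's theorem, (4) has a solution.

To prove (a), suppose that $t<k$ and $c_i^t=0$. There are three cases.

- If $t=0$, then $w_i^1=0$, so $y_i^1=y_i^0$.
- If $t\ge1$ and $w_i^t=1$, then (4) reads $y_i^t=y_i^{t+1}$.
- If $t\ge1$ and $w_i^t<1$, then $k\,e_i^t<t$. Since $e_i^{t+1}=e_i^t$, we get $w_i^{t+1}=0$, so $y_i^{t+1}=y_i^t$.

To prove (b), suppose that $c_i^l=c_i^t=1$ for some $l<t\le k$. Then $e_i^t=1$, so $w_i^t=1$. Equation (4) gives $y_i^t=b_i(y^t)$, which contradicts $c_i^t=1$. Each of the $k$ learners thus has $c_i^t=1$ at no more than one of the $k+1$ steps. At some step $T$, none does. ∎

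We now choose the standards and pass to hats.

**Lemma 5.** *Let $z$ be a state and $W$ a set of $k\ge0$ learners with $z_i\in X_i$ for $i\in W$. Let $t\ge0$ satisfy $t+k\le M$. There are $t'\in[t,t+k]$ and states $z^t=z,\dots,z^{t'}$, equal to $z$ outside $W$ and well mixed on $W$, such that:*

*(a) if $t\le l<t'$ and $z_i^{l+1}\ne z_i^l$, then $r_i(z^l)\ge\tau_i-5g_l$;*

*(b) $r_i(z^{t'})\le\tau_i-2g_{t'}$ for every $i\in W$.*

*Proof.* If $k=0$, take $t'=t$. Otherwise hold the learners outside $W$ at $z$. Apply Lemma 4 with the maps $b_i$ of Lemma 1 and
$$\alpha_i^j(x)=\Big[\frac{r_i(x)-\tau_i+4g_{t+j}}{g_{t+j}}\Big]_0^1,\qquad0\le j\le k.$$
Its hypothesis holds because $\omega/4<\tau_i-3g_M$.

Index the resulting path from $t$ to $t'$. A learner that moves at step $l$ has effective regret above $\tau_i-4g_l$. At the endpoint, each learner in $W$ has effective regret below $\tau_i-3g_{t'}$.

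Now round the path using Lemma 1(a). The starting point is unchanged, and a learner that did not move still does not move. Effective regrets change by at most $g_0\le g_l$, which gives both claims. ∎

## D Proofs of Theorems 1 and 2

Both theorems follow from one estimate on the flow of probability between states. Fix a finitely supported probability distribution $w$ on days, and define
$$\mu(x)=\sum_dw(d)\Pr[x^d=x],\qquad F(x,x')=\sum_dw(d)\Pr[x^d=x,\ x^{d+1}=x'].$$
Let $O(x)=\sum_{x'\ne x}F(x,x')\le\mu(x)$ be the flow out of $x$. Define
$$\zeta=\max_x\Big|\sum_dw(d)\big(\Pr[x^{d+1}=x]-\Pr[x^d=x]\big)\Big|.$$
The flow into a state exceeds the flow out of it by at most $\zeta$. Hence
$$F(x,x')\le O(x')+\zeta\qquad\text{for }x\ne x'.\tag{5}$$

We also use the following consequence of the redraw rule.

**(R)** *Suppose that the state is $x$ and that every learner with $x'_i\ne x_i$ rejects. Given the day's observations, the next state is $x'$ with probability at least $\gamma^n$.*

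Indeed, a learner with $x'_i=x_i$ either keeps its hat or redraws that same hat with probability at least $\gamma$.

Put $c=\gamma^n/(2n)\le\gamma^n/4$ and $q_t=c\,e^{-\beta K^2g_t^2/8}$.

**Lemma 6.** *For every state $y$, there are $T\le M$ and states $z^0=y,\dots,z^T$ such that*
$$q_t\,O(z^t)\le O(z^{t+1})+\zeta\quad(0\le t<T),\qquad O(z^T)\le6nm\,e^{-\beta g_T^2}.$$

*Proof.* We construct the sequence in stages. A stage starts at a state $z^t$ with a set $W$ of $k$ learners whose hats are well mixed, where $t\le k(k+1)/2$. Initially $W=\emptyset$ and $t=0$.

*Settling the learners in $W$.* Since $t+k\le k(k+3)/2\le M$, we may append the states $z^{t+1},\dots,z^{t'}$ from Lemma 5. Consider a step $l$ of this path. If $z^{l+1}=z^l$, the required inequality holds because $q_l\le1$. Otherwise, apply Lemma 3 with $g=g_l$ to the learners that move, and then apply (R). This gives
$$F(z^l,z^{l+1})\ge q_l\,\mu(z^l)\ge q_l\,O(z^l),$$
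and (5) gives the required inequality.

*Stopping or enlarging $W$.* Write $z=z^{t'}$ and $g=g_{t'}$. If $O(z)\le6nm\,e^{-\beta g^2}$, stop with $T=t'$. Otherwise define
$$R_i=\sum_dw(d)\Pr[x^d=z\text{ and learner }i\text{ rejects on day }d].$$
The state changes only if some learner rejects, so $O(z)\le\sum_iR_i$. For $i\in W$, Lemma 5(b) and Lemma 2 give $R_i\le3m\,e^{-\beta g^2}$. The learners in $W$ therefore contribute less than $O(z)/2$ to the sum. Hence some $j\notin W$ has $R_j\ge O(z)/(2n)$.

Let $z^{t'+1}$ be $z$ with the hat of $j$ replaced by a different, well-mixed hat. By (R),
$$F(z,z^{t'+1})\ge\gamma^nR_j\ge c\,O(z)\ge q_{t'}\,O(z),$$
and (5) again gives the required inequality.

Start the next stage with $W\cup\{j\}$. Its index satisfies
$$t'+1\le\frac{k(k+3)}2+1=\frac{(k+1)(k+2)}2.$$
The construction stops at the latest in the stage where $W$ contains all learners. ∎

Call a state *bad* if $r_i(x)>\tau_i+\omega$ for some $i$. By (1) and $\omega\le\lambda_i$, every day whose state is not bad is successful.

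**Lemma 7.** *The bad states have total $\mu$-measure at most $\delta/2+\Lambda e^s\zeta$.*

*Proof.* Let $y$ be bad, with $r_i(y)>\tau_i+\omega$. Since $2g_M\le\omega$, Lemma 2 shows that learner $i$ rejects at $y$ with probability at least $1/2$. It then picks a different hat with probability at least $\gamma$. Thus $\mu(y)\le(2/\gamma)\,O(y)$.

Take the sequence from Lemma 6. Since $Kg_t=g_{t+1}$ and $K^2\ge2$,
$$\sum_{t<T}\frac{K^2g_t^2}8=\frac18\sum_{t=1}^Tg_t^2\le\frac{g_T^2}4,\qquad\text{so}\qquad\prod_{t<T}q_t\ge c^Me^{-\beta g_T^2/4}.$$
Iterating the inequalities of Lemma 6, and using $q_t\le1$ and $\beta g_T^2\le s$, we obtain
$$O(y)\le\frac{O(z^T)+M\zeta}{\prod_{t<T}q_t}\le c^{-M}\Big(6nm\,e^{-\beta g_0^2/2}+M\zeta e^s\Big).$$

There are at most $\gamma^{-n}$ states. Moreover, $2\gamma^{-n-1}c^{-M}\le\Lambda/(2n^2)$ and $M\le2n^2$. Summing over the bad states bounds their measure by
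$$2m\Lambda\,e^{-\beta g_0^2/2}+\Lambda e^s\zeta.$$
By (2), the first term is at most $\delta/2$. ∎

**Proof of Theorem 1.** With stationary redraws and no attack, $(x^d)$ is a time-homogeneous Markov chain. Let $Q$ be its transition matrix. By (R), $Q(x,x)\ge\gamma^n$ for every $x$. We can therefore write $Q=aI+(1-a)Q'$, where $a=\gamma^n/2$ and $Q'$ is stochastic.

The law of $x^d$ is the law of the $Q'$-chain after $B_d\sim\mathrm{Bin}(d,1-a)$ steps. Let $w$ be the point mass at $d$, and let $d_{\mathrm{TV}}$ denote total variation distance. Then
$$\zeta\le d_{\mathrm{TV}}(B_{d+1},B_d)\le d_{\mathrm{TV}}(B_d+1,B_d)=\max_k\Pr[B_d=k]\le\frac1{\sqrt{d\,a(1-a)}}\le\frac2{\sqrt{d\gamma^n}}.$$
The equality uses the unimodality of the binomial distribution. The next step is the standard bound on its largest probability.

For $d\ge D_0$, we get $\Lambda e^s\zeta\le2\delta/\sqrt{\Lambda\gamma^n}\le\delta/2$, since $\Lambda\gamma^n\ge16$. By Lemma 7, $x^d$ is bad with probability at most $\delta$. ∎

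**Proof of Theorem 2.** Lemmas 1–7 use neither stationarity nor the Markov property. Let $w$ be uniform on the first $D$ days. The sum that defines $\zeta$ telescopes, so $\zeta\le1/D$. For $D\ge D_0$, we have $\Lambda e^s\zeta\le\delta/2$. By Lemma 7, the expected fraction of days with a bad state is at most $\delta$. ∎

## E Proofs of Propositions 1 and 2

**Proof of Proposition 1.** All agents have actions $\{0,1\}$, and $\pi^0$ is uniform. Learner 1 receives reward 1 if it matches the peer. Learner 2 receives reward 1 if it matches learner 1. All other rewards are zero.

On each day, the attacker picks an action to which the hat of learner 1 gives probability at least $1/2$. Throughout that day, the peer plays this action with probability $1/2-2\tau_1$. The cost is $4\tau_1$.

Against this peer, the two actions of learner 1 differ in value by $4\tau_1$, so its hat has regret at least $2\tau_1$. For large $s$, the law of large numbers shows that it rejects with probability at least $4/5$ in each of the finitely many states.

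Condition on this rejection and on the next hat of learner 2. Let $a$ be an action to which the next behavior of learner 2 gives probability at least $1/2$. The new hat of learner 1 is uniform and independent, so it gives $a$ probability at most $1/4$ with probability at least $1/4$.

In that case, the behavior of learner 1 gives $a$ probability at most $3/8$. For learner 2, action $a$ is then worse than the other action by at least $1/4$, so its regret is at least $1/8$. The probability of this outcome is at least $\frac45\cdot\frac14=\frac15$. ∎

**Proof of Proposition 2.** Let the actions be $\{0,1\}$, and take indices modulo 3. Learner $i$ receives $1/4$ for action 0. For action 1, it receives
$$\tfrac14+\tau+\tfrac14(a_{i+1}-a_{i-1})\in[0,1].$$
Consider the state in which every hat plays 0. Let $N_i$ be the number of rounds in which $i$ plays 1. Let $N_{i,j}$ be the number in which both $i$ and $j$ play 1.

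Every round in which $i$ plays 1 is an experiment. When the averages are defined, we therefore have $\hat v_i(0)=\bar v_i$ and
$$\hat v_i(1)-\bar v_i=\tau+\frac{N_{i,i+1}-N_{i-1,i}}{4N_i}.$$
Learner $i$ thus rejects exactly when $N_{i,i+1}>N_{i-1,i}$. The three differences $N_{i,i+1}-N_{i-1,i}$ sum to zero, so they cannot all be positive.

Each difference is a sum of $s$ independent, identically distributed, symmetric and nonconstant variables. By the central limit theorem, it is positive with probability tending to $1/2$. The probability that some average is undefined tends to zero. ∎
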